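\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newcommand{\lcw}{\operatorname{lcw}}

\begin{document}
\mainmatter

\title{Beyond ERA:\\Parallel Suffix Tree Construction with Entropy-Bounded I/O}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Parallel Suffix Tree Construction with Entropy-Bounded I/O}
\institute{}
\maketitle

\begin{abstract}
Jekovec and Brodnik analysed the suffix tree construction algorithm ERA on uniformly random text in the parallel external memory model and found that it misses the sorting bound. We show that on compressible text the sorting bound itself can be beaten. Consider $p$ processors with caches of size $M$ and blocks of size $B$, where $B\le\sqrt N$, $M\ge cB$ and $pM\lg^cN\le N$ for a large enough constant $c$. First, we deterministically build the suffix tree of any text of length $N$ over an integer alphabet of size $\sigma\le N^{O(1)}$ in $O\bigl(\frac N{pB}(1+\frac h{\lg(M/B)})\bigr)$ parallel I/Os. Here $h=\min_k(H_k+k\lg\sigma/\log_\sigma N)$, and $H_k$ is the empirical entropy of order $k$. Second, for $\sigma=(M/B)^{O(1)}$ a variant takes $O(\frac N{pB})$ I/Os and $O(\frac Np)$ time, both optimal. Third, for $B\ge\lg^2N$ we prove that moving indivisible items from text order to suffix order requires the full sorting bound with high probability, even on random binary text.
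\end{abstract}

\section{Introduction}

A suffix tree \cite{Weiner}, or a suffix array with its longest common prefix (LCP) array \cite{MM}, keeps all suffixes of a text in sorted order and thereby supports pattern searches. For a long text, the main cost of building such an index is the transfer of data between memory levels. We study this cost in the parallel external memory (PEM) model \cite{PEM}. Throughout, $N$ is the text length, $\sigma$ the alphabet size, $p$ the number of processors, $M$ the size of each cache and $B$ the block size.

The usual theoretical target is the \emph{sorting bound} of $\Theta(\frac N{pB}\log_{M/B}\frac NB)$ I/Os. Farach-Colton, Ferragina and Muthukrishnan \cite{FFM} reached it for one processor, and eSAIS \cite{eSAIS} does so in practice. The skew algorithm \cite{KS} reduces the problem to sorting and scanning, so it carries over to parallel models. Recently Charalampopoulos et al.\ \cite{MPC} built suffix trees in a constant number of rounds of massively parallel computation. All these algorithms sort $\Omega(N)$ records. Cheaper constructions are known for smaller indexes. Munro, Navarro and Nekrich \cite{MNN} build a sampled index below the sorting bound, and Kempa and Kociumaka \cite{KK19,KK23,KK26} build the Burrows--Wheeler transform and compressed indexes in sublinear time on a RAM, in both cases for small alphabets. We know of no published algorithm that goes below the sorting bound for the explicit suffix tree of a worst-case text.

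On the practical side, ERA \cite{ERA} is fast although its worst case is quadratic. For uniformly random text, Jekovec and Brodnik \cite{JB} state that its two phases together take
\begin{equation}\label{eq:era}
O\Bigl(\frac NB\log_\sigma\frac{NB}M+\frac N{pB}\log_\sigma\frac MB\Bigr)
\end{equation}
I/Os, with further terms if $M<\sqrt{NB\lg N}$, and
\[
O\Bigl(N\log_\sigma\frac{NB}M+\frac{\sigma NB}M+\Bigl(\frac{NB}M\Bigr)^2+\frac Np+\frac N{pB}\log^2_\sigma\frac MB\Bigr)
\]
time.\footnote{We quote these bounds as stated. The second term of \eqref{eq:era} counts $\frac1B\log_\sigma\frac MB$ iterations of a loop without rounding up, which favours ERA. Nothing below depends on it.} They ask for a parallel algorithm that meets the sorting bound and is also fast in practice.

This paper makes three contributions. The two upper bounds are deterministic and hold for every text under Assumption~\ref{as}, which asks for a polynomial integer alphabet, $B\le\sqrt N$, $M\ge cB$ and $pM\lg^cN\le N$.

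First, we build the suffix tree in
\begin{equation}\label{eq:main}
O\Bigl(\frac N{pB}\Bigl(1+\frac h{\lg(M/B)}\Bigr)\Bigr)\text{ I/Os},
\qquad
h=\min_{k\ge0}\Bigl(H_k+\frac{k\lg\sigma}{\log_\sigma N}\Bigr),
\end{equation}
where $H_k$ is the empirical entropy of order $k$. Since $h\le H_0\le\min(\lg\sigma,\lg N)$, this never exceeds the sorting bound. If $h=O(\lg\frac MB)$, it is the cost of writing the output, a factor $\Theta(\log_{M/B}N)$ below the sorting bound. This happens for all texts over small alphabets. It also happens over large alphabets, for example when $H_0=O(1)$, or when $H_1=O(1)$ and $\lg\sigma\le\sqrt{\lg N}$.

Second, for $\sigma=(M/B)^{O(1)}$ a variant takes $O(\frac N{pB})$ I/Os and $O(\frac Np)$ time. In this range it removes the randomness assumption, the sequential terms and all logarithmic factors from the bounds of \cite{JB}.

Third, we identify what has to be given up to obtain these bounds. If $\lg^2N\le B\le\sqrt N$, an algorithm that carries one indivisible item per suffix from text order to suffix order needs the sorting bound on almost all binary texts.

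Section~\ref{sec:bg} fixes the notation and the model and outlines the algorithm. Section~\ref{sec:an} proves the upper bounds and Section~\ref{sec:lb} the lower bound. Section~\ref{sec:disc} discusses what remains open.

\section{Background}\label{sec:bg}

\subsection{Suffix tree}

The text $S[1..N]$ is over $\Sigma=\{0,\dots,\sigma-1\}$. Its last character is the delimiter $\$=0$, which occurs nowhere else. The suffix array $SA$ lists the starting positions of the suffixes in lexicographic order. For $r\ge2$, $LCP[r]$ is the length of the longest common prefix of the suffixes at $SA[r-1]$ and $SA[r]$. The suffix tree is the compacted trie of the suffixes, with children in lexicographic order. We output it as an array of $O(N)$ cells. Each node stores its string depth, its edge label as an interval of $S$, and pointers to its parent, first child and next sibling. Each leaf also stores its text position. As in \cite{JB}, suffix links are not part of the tree.

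Let $f(C)$ be the number of occurrences of a string $C$ in $S$, with $f(C)=N$ for the empty string. The empirical entropy is defined by
\[
NH_k=\sum_{C\in\Sigma^k,\ x\in\Sigma}f(Cx)\lg\frac{f(C)}{f(Cx)},
\]
where terms with $f(Cx)=0$ are omitted. It does not increase with $k$.

\subsection{PEM model}

Each of the $p$ processors has a private cache of $M$ words. In one parallel I/O, every processor may transfer a block of $B$ words between its cache and the shared external memory. Reads may be concurrent and writes are exclusive. A word has $\Theta(\lg N)$ bits and can hold a character or a position. Time counts parallel instructions. Arithmetic and bit operations on cached words, including locating and counting set bits, take constant time.

\subsection{ERA and an outline of the algorithm}

ERA groups the suffixes by a prefix-free set of strings (vertical partitioning) and then sorts each group independently (horizontal partitioning). We keep this division, but let all groups share one sorting step.

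We first encode $S$ as a string $U$ of length $O(N(h+1))$, preserving the order of suffixes. The vertical partitioning selects an $O(1/\lg N)$ fraction of the positions of $U$ as \emph{anchors} and sorts their suffixes. All other suffixes are grouped by a prefix that extends just beyond the next anchor. Within a group, suffixes are ordered like their anchors. The horizontal partitioning therefore obtains each group as a subsequence of the sorted anchor list, and computes text positions by subtraction.

The anchors form a string synchronizing set of Kempa and Kociumaka \cite{KK19}. The rule that selects them, the reduction that sorts them and the two signs used for periodic fragments all come from that paper. Reading the suffix order from the left contexts of sorted anchors is also their idea \cite{KK19,KK23}. What we add is the entropy encoding, with the small dictionary it induces, and a way to generate all groups and their LCP values in parallel, periodic groups included, at the cost of scanning the output and sorting the anchors. Other tools are credited where they are used.

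\section{Theoretical Analysis}\label{sec:an}

We work under the following assumption, and take $N$ to be sufficiently large.

\begin{assumption}\label{as}
The alphabet size is $\sigma\le N^{O(1)}$. For a sufficiently large constant $c$, we have $B\le\sqrt N$, $M\ge cB$ and $pM\lg^cN\le N$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, the suffix array, the LCP array and the suffix tree of every text can be constructed deterministically
\begin{enumerate}
\item[(a)] in $O\bigl(\frac N{pB}(1+\frac h{\lg(M/B)})\bigr)$ parallel I/Os and $O\bigl(\frac Np(h+\lg\frac MB)\bigr)$ time, with $h$ as in \eqref{eq:main}, or
\item[(b)] in $O\bigl(\frac N{pB}\lceil\log_{M/B}\sigma\rceil\bigr)$ parallel I/Os and $O\bigl(\frac Np\lceil\log_{M/B}\sigma\rceil\bigr)$ time.
\end{enumerate}
\end{theorem}

The algorithm does not need to know $h$ or the best $k$. The rest of this section proves the theorem.

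\subsection{Basic Operations}

Let $K=2^b$ be the largest power of two not exceeding $\sqrt{M/B}$, and let $\rho=(\lg N)/b$. For large $c$, a cache holds the $O(K)$ blocks used below. A \emph{record} consists of $O(1)$ words.

We say that an operation has \emph{volume} $V$ if it takes
\[
O\Bigl(\frac V{pB}+\frac MB\lg^{O(1)}N\Bigr)
\]
parallel I/Os and at most $B$ times this bound in time. The algorithm performs $\lg^{O(1)}N$ operations, and these exponents do not depend on $c$. By Assumption~\ref{as}, the second terms thus add up to $O(\frac N{pB})$, and it suffices to add volumes.

\begin{lemma}\label{lem:ops}
The following operations have the stated volumes.
\begin{enumerate}
\item \emph{Scan.} Compute prefix sums under an associative constant-time operation, or merge two sorted lists, or replace each record by a known number, between $0$ and $O(\lg N)$, of records generated in constant time each. The volume is the length of the input plus that of the output.
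\item \emph{Gather.} Concatenate $g$ items, each being a given subarray repeated a given number of times. Every output record receives a tag supplied with its item and the number of its repetition. The volume is $gB$ plus the output length.
\item \emph{Distribution.} Stably sort records by a digit with at most $4K$ possible values. Every record also has a \emph{value}. It is replaced by the minimum of the input values after the previous record with the same digit, up to and including its own; it is unspecified if there is no such record. The volume is the length of the list.
\item \emph{Sorting and look-ups.} Sort $m$ records by $O(\lg N)$-bit keys, or answer $m$ access or range minimum queries on an array of length $O(m)$. The volume is $m\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For prefix sums, each processor sums an equal share, the $p$ results are combined over a binary tree, and the shares are read again. For merging, equal shares are found by binary search. For replacement, give each record the weight one plus its number of new records, and cut the shares by weight. The output of a processor is an interval, and it shares at most two blocks with other processors. These blocks are assembled in $O(1+\lg p)$ I/Os by a segmented prefix computation over the processors, with whole blocks as operands.

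2. Pad each item to a multiple of $B$ records and divide the padded output evenly. Any $B$ consecutive records of an item are obtained with $O(1)$ reads: they form at most two intervals of its subarray, or else the subarray has fewer than $B$ records. A scan removes the padding.

3. Each processor splits its share into $4K$ private lists, using one buffer per digit. Gathering the $4Kp$ lists adds $O(K)$ parallel I/Os. To compute the values, the processor maintains for each digit the minimum since its last occurrence. It works in batches of $K$ records, builds a constant-time range minimum structure for each batch in $O(K)$ time \cite{BF}, and updates the $4K$ minima once per batch. The minima at the start of each share come from a preliminary pass and $4K$ segmented prefix computations over the processors.

4. Use radix sort with $O(\rho)$ distributions. After each of them, records that agree on the digits processed so far are contiguous and in input order. By induction, each of these records but the first holds the minimum of the original values since its predecessor. Accesses are answered by sorting the queries together with the array. For a range minimum query, insert records of value $\infty$ just before and just after the range, and sort by query number. The second record then holds the answer.\qed
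\end{proof}

When we \emph{delete} records from a list with values, we use a distribution with two digits, so that the minima are maintained.

The next lemma is a parallel form of merge sort with duplicate elimination \cite{MS,AKL}.

\begin{lemma}\label{lem:count}
Let $Y_0,\dots,Y_{s-1}$ be records among which $y$ occurs $s_y$ times, and let $E=\sum_ys_y\lg(s/s_y)$. We can compute the sorted list of distinct records with their frequencies. Given an answer for each distinct record, we can then deliver it to all its occurrences. Both tasks have volume $s+E/b$, except that the time is multiplied by $b$.
\end{lemma}

\begin{proof}
Let $T=\lceil\log_Ks\rceil$. Let $A_t$ be the sorted list of the distinct pairs $(j\bmod K^t,Y_j)$, with multiplicities. Then $A_T$ is the input and $A_0$ is the required list. The leading base-$K$ digit of the first component cuts $A_t$ into $K$ contiguous parts, each sorted by $(j\bmod K^{t-1},Y_j)$. We merge the parts in this order, remember the part of each record, and collapse equal pairs by a scan. This gives $A_{t-1}$. For the merge, each processor locates its share by nested binary searches in $O(K^2\lg^2N)$ I/Os, and then spends $O(b)$ time per record.

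To deliver answers, reverse each step. Copy the answers from $A_{t-1}$ to the merged list by scans, and distribute that list by part, which restores $A_t$. The total volume is of order
\[
\sum_{t=0}^T|A_t|\le\sum_y\sum_{t=0}^T\min(s_y,K^t)\le\sum_ys_y\Bigl(4+\log_K\frac s{s_y}\Bigr)=4s+\frac Eb.
\]
This proves the lemma.\qed
\end{proof}

\paragraph{Tables}
Let $\gamma>0$ be a small constant. We use $O(1)$ \emph{table computations}, which work by brute force on $N^{O(\gamma)}$ objects of polylogarithmic size. Each entry is a sum or a minimum, over tuples of $O(1)$ objects, of a quantity computable in polylogarithmic time. Such a computation has polylogarithmic depth and $N^{O(\gamma)}$ operations, with an absolute constant in the exponent. We fix $\gamma$ so that there are at most $\sqrt N$ operations. Even with a separate block for every cell and $O(1)$ I/Os for every operation, the volume is $B\sqrt N\le N$. A table is packed by a gather of volume $N$, and $m$ look-ups in it have volume $N+m\rho$.

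\subsection{Encoding}

Round $\sigma$ up to a power of two, which changes the bounds by a constant factor. Put $S[i]=\$$ for $i>N$, and let
\[
\ell=\lfloor\gamma\log_\sigma N\rfloor,\qquad C_i=S[i..i+\ell).
\]
We call $C_i$ a \emph{context}. If $\ell=0$, there is only the empty context.

We use the code of Gilbert and Moore \cite{GM}. Given positive weights $q_1,q_2,\dots$ with sum at most $Q$, codeword $j$ consists of the first $\lceil\lg(Q/q_j)\rceil+1$ binary digits of $(q_1+\dots+q_{j-1}+q_j/2)/Q$. These codewords are prefix-free and lexicographically increasing.

Let $n_{C,x}$ count the $i\le N$ with $C_i=C$ and $S[i+\ell]=x$, and let $n_C=\sum_xn_{C,x}$. For each context $C$, encode the characters $x$ with $n_{C,x}>0$ using the weights $\sigma n_{C,x}+n_C$ and $Q=2\sigma n_C$. The codeword of $x$ has length at most $3+\min(\lg(n_C/n_{C,x}),\lg\sigma)$. Let $x_i$ be the codeword of $S[i+\ell]$ in context $C_i$, and define
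\[
U=\langle C_1\rangle\,x_1\,\langle C_2\rangle\,x_2\cdots\langle C_N\rangle\,x_N .
\]
Each $\langle C_i\rangle$ is a single \emph{marked} letter, and each bit is an unmarked letter. Marked letters are ordered like their contexts and are larger than unmarked letters. A context containing $\$$ occurs for only one $i\le N$, so $|U|\le N(H_\ell+4)$.

Let $\tau=3\lceil\frac\gamma3\lg N\rceil$. Append to $U$ between $3\tau$ and $4\tau$ new, pairwise distinct, unmarked letters, so that its length $n$ is a multiple of $\tau$. The \emph{weight} $w(X)$ of a string is its number of marked letters. Let $\lcw(i,j)$ be the weight of the longest common prefix of $U[i..n]$ and $U[j..n]$. As with LCP values, in a sorted list of suffixes the $\lcw$ of any two is the minimum over the adjacent pairs between them.

\begin{lemma}\label{lem:enc}
Let $u_i$ be the position of the $i$-th marked letter, and let $i\ne j$. The suffixes of $U$ at $u_i$ and $u_j$ compare like the suffixes of $S$ at $i$ and $j$. If $t=\lcw(u_i,u_j)>0$, the longest common prefix of the latter two has length $\ell+t-1$. If $t=0$, it is the longest common prefix of $C_i$ and $C_j$.
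\end{lemma}

\begin{proof}
Let $d$ be the length of that prefix. The delimiter is unique, so $\max(i,j)+d\le N$. If $d<\ell$, then $C_i\ne C_j$, and the first letters decide. Otherwise $C_{i+s}=C_{j+s}$ for $0\le s\le d-\ell$, and $x_{i+s}=x_{j+s}$ for $0\le s<d-\ell$. For $s=d-\ell$, the two codewords encode the different characters $S[i+d]$ and $S[j+d]$ in the same code. They therefore have a mismatch, in the correct direction, and $t=d-\ell+1$.\qed
\end{proof}

\paragraph{Representation of $U$}
Writing $U$ letter by letter would be too expensive. We cut it into \emph{pieces} of length $\tau$. A context and the codeword after it determine the next context. Hence a piece is determined by its first marked letter, if any, and by the string over $\{0,1,\#\}$ obtained by writing $\#$ for every marked letter. This pair has $2\tau+\ell\lg\sigma$ bits and serves as the identifier of the piece. The $O(1)$ pieces containing appended letters get separate identifiers. We store $U$ as $n/\tau$ identifiers. Given the codes, a table computation produces a dictionary of all $O(N^{3\gamma})$ valid identifiers and their pieces. For $\ell=0$ the codes are not needed for this.

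A \emph{short string} is a substring of a concatenation of five dictionary pieces. Every substring of $U$ of length at most $4\tau$ is short, and there are $N^{O(\gamma)}$ short strings. We tabulate their lexicographic ranks, weights and smallest periods, and the longest common prefixes of all pairs. Equal strings get equal ranks.

\paragraph{Time and I/O complexity}
Write $h_k=H_k+k\lg\sigma/\log_\sigma N$. For $k>\ell$ we have $h_k>\gamma\lg\sigma\ge\gamma h_0$. So we can fix $k\le\ell$ with $h_k=O(h)$. Since $H_\ell\le H_k$,
\begin{equation}\label{eq:n}
n=O(N(h+1)).
\end{equation}

If $\ell=0$, apply Lemma~\ref{lem:count} to the characters, compute the code by prefix sums, and deliver the codewords. Here $E=NH_0=O(Nh)$.

If $\ell\ge1$, apply it to the $s=\lceil N/\ell\rceil$ strings $Y_j=S[j\ell+1..j\ell+2\ell]$, each packed into a record. At most $N^{2\gamma}$ of them are distinct. From their frequencies, table computations find all $n_{C,x}$ and all codes. The answer for $Y_j$ consists of $x_{j\ell+1},\dots,x_{j\ell+\ell}$ and their boundaries, where indices above $N$ are ignored. It has $O(\ell\lg\sigma)=O(\lg N)$ bits.

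To bound $E$, consider the distribution $\mathcal Q$ on $\Sigma^{2\ell}$ that draws the first $k$ characters uniformly. Each further character is $x$ with probability $f(Cx)/f(C)$, where $C$ consists of the preceding $k$ characters. If $C$ contains $\$$ or does not occur in $S$, the character is $\$$. Every text position lies in at most two of the $Y_j$, so Gibbs' inequality gives
\[
E\le\sum_j\lg\frac1{\mathcal Q(Y_j)}\le sk\lg\sigma+2NH_k+O(\lg^2N)=O(N(h+1)).
\]
The term $O(\lg^2N)$ pays for the positions beyond $N$ when $k=0$. The last step uses $\ell\ge\frac\gamma2\log_\sigma N$.

In both cases, scans now produce the $N$ records $(C_i,x_i)$ and their positions in $U$. Each record covers $O(\tau)$ letters. We cut it into $O(1)$ fragments at the piece boundaries, and join the fragments of each piece by a segmented prefix computation. The encoding thus takes
\begin{equation}\label{eq:enc}
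O\Bigl(\frac N{pB}\Bigl(1+\frac hb\Bigr)\Bigr)\text{ I/Os}\quad\text{and}\quad O\Bigl(\frac Np(b+h)\Bigr)\text{ time}.
\end{equation}

For part (b) of the theorem we instead take $\ell=0$ and let $x_i$ be the $\lg\sigma$ bits of $S[i]$. Lemma~\ref{lem:enc} still holds. No counting is needed, so the encoding has volume $N$, and $n=O(N\lg\sigma)$.

\subsection{Vertical Partitioning}

Call a string \emph{periodic} if it has a period of at most $\tau/3$. We use the following consequence of the theorem of Fine and Wilf \cite{FW}, and call it the \emph{overlap rule}. If two fragments of $U$ with periods $\pi$ and $\pi'$ overlap in at least $\pi+\pi'$ letters, then their union has period $\gcd(\pi,\pi')$.

Let $q$ be the smallest prime exceeding $\tau$ and the number of short strings. Let $g$ be a polynomial of degree at most four modulo $q$, applied to short strings through their ranks. For the \emph{window} $V_j=U[j..j+\tau)$, define $\varphi(j)$ as follows. It is $\infty$ if $V_j$ is periodic. It is $0$ if $V_j$ is not periodic, but becomes periodic when its first or its last letter is removed. Otherwise it is $1+g(V_j)$. A position $i\le n-2\tau+1$ is an \emph{anchor} if the minimum of $\varphi$ on $[i,i+\tau]$ is finite and is attained at $i$ or at $i+\tau$.

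This is the rule of \cite{KK19}, with min-wise hashing of bounded independence \cite{Indyk} in place of a random order. We include the proof of its properties.

\begin{lemma}\label{lem:anchors}
\begin{enumerate}
\item[(i)] Whether $i$ is an anchor depends only on $U[i..i+2\tau)$.
\item[(ii)] For $i\le n-3\tau+2$, the interval $[i,i+\tau)$ contains no anchor if and only if $U[i..i+3\tau-1)$ is periodic.
\item[(iii)] For some $g$, the number $m$ of anchors is $O(n/\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (i) is immediate. By the overlap rule, $U[i..i+3\tau-1)$ is periodic exactly when all $V_j$ with $j\in[i,i+2\tau)$ are. In that case $[i,i+\tau)$ has no anchor. Otherwise, let $j$ minimise $\varphi$ on $[i,i+2\tau)$. Then $j$ is an anchor if $j<i+\tau$, and $j-\tau$ is an anchor if not. This proves (ii).

For (iii), suppose that $j<j'<j+\tau/3$ and that both windows become periodic when their last letters are removed. The shortened windows overlap in at least $2\tau/3$ letters, so their union is periodic. It contains $V_j$, so $\varphi(j)\ne0$. The argument for first letters is symmetric. Thus $\varphi$ has $O(n/\tau)$ zeros, and $O(n/\tau)$ anchors have minimum zero.

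Now choose $g$ at random, and consider $i$ for which the minimum on $[i,i+\tau]$ is positive and finite. This condition does not depend on $g$. No window in the interval is periodic, since a nonperiodic window adjacent to a periodic one has $\varphi=0$. Hence $V_i,\dots,V_{i+\tau/3}$ are distinct. Given $g(V_i)=u$, the number of the other $\tau/3$ windows with a value of $g$ below $u$ is a sum of $4$-wise independent indicators, with mean $\eta=\tau u/(3q)$. For $\eta\ge1$, the fourth moment inequality shows that it is zero with probability at most $(\eta+3\eta^2)/\eta^4\le4/\eta^2$. Averaging over $u$, the minimum is attained at $i$ with probability $O(1/\tau+1/q)=O(1/\tau)$. The same holds for $i+\tau$. So the expected number of anchors is $O(n/\tau)$.\qed
\end{proof}

By (ii), the last anchor lies among the appended letters. For a position $i$ up to the last anchor, let $a(i)$ be the first anchor at or after $i$. The \emph{head} of $i$ is
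\[
X_i=U[i..a(i)+2\tau).
\]
Heads take the place of ERA's prefixes. A head is \emph{long} if it has at least $3\tau$ letters. The \emph{label} of a long head is its prefix of length $3\tau-1$. Any other head is its own label.

Let $X_i$ be long and $a=a(i)$. By (ii) and the overlap rule, $X_i$ without its last letter is periodic. By the overlap rule again, it has period $\pi$, the smallest period of the label. Since $a$ is an anchor and $V_a,\dots,V_{a+\tau-1}$ are periodic, $V_{a+\tau}$ is not. So the last letter of $X_i$ differs from the letter $\pi$ places before it. The \emph{sign} of $X_i$ is $-$ if the last letter is the smaller of the two, and $+$ otherwise. For any head $X$, let $\omega(X)$ be its weight without its last letter.

\begin{lemma}\label{lem:heads}
No head is a proper prefix of another head, and no label is a proper prefix of another label. Moreover:
\begin{enumerate}
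\item[(i)] If $X_i=X_j$, the suffixes at $i$ and $j$ compare like those at $a(i)$ and $a(j)$, and $\lcw(i,j)=w(U[i..a(i)))+\lcw(a(i),a(j))$.
\item[(ii)] Heads with different labels have the same order and the same longest common prefix as their labels.
\item[(iii)] Different heads $X,X'$ with the same label are long, and their longest common prefix has weight $\min(\omega(X),\omega(X'))$. Among the heads with this label, those of sign $-$ come first, by increasing length. Those of sign $+$ follow, by decreasing length. Ties are decided by the last letter.
\end{enumerate}
\end{lemma}

\begin{proof}
If $X_i$ is a prefix of $U[j..n]$, then $a(j)-j=a(i)-i$ by Lemma~\ref{lem:anchors}(i), and so $X_j=X_i$. This gives the claim about heads and (i). It also shows that a head which is not long cannot be a prefix of the label of a different head. Labels of long heads have the maximum possible length, so the claim about labels, (ii), and the first assertion of (iii) follow.

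Two long heads with the same label follow the same periodic string, and each leaves it exactly at its last letter. If $|X|<|X'|$, the first mismatch is therefore at the last letter of $X$, and $X<X'$ exactly when $X$ has sign $-$. If $|X|=|X'|$, they differ only in the last letter. This proves (iii).\qed
\end{proof}

In particular, the rank of the label, the sign, the length and the last letter give an $O(\lg N)$-bit sorting key for every head.

\paragraph{Sorting the anchors}
Let the anchors be $a_1<\dots<a_m$. For $t<m$, the \emph{name} of $a_t$ is $U[a_t]X_{a_t+1}=U[a_t..a_{t+1}+2\tau)$. The name of $a_m$ is the letter $U[a_m]$, which is unique in $U$. No name is a proper prefix of another. Anchors with equal names are at equal distances from the next anchor. Hence the suffixes of $U$ at the anchors are ordered like the suffixes of the sequence of names. We sort the names by their keys and replace them by their ranks.

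On this sequence we run the skew algorithm with its LCP extension \cite{KS}. On a string of length $m$, it makes one recursive call on length $2m/3+O(1)$. Apart from that call, it uses $O(1)$ scans, two-way merges, sorts and batches of look-ups on $O(m)$ records. In particular, each LCP value is found by shifting two suffixes by at most two positions into the recursive sample, and then making one range minimum query and $O(1)$ character comparisons. By Lemma~\ref{lem:ops}, the total volume is $m\rho$.

If the suffixes at $a_t$ and $a_{t'}$ share exactly $d$ names, then $\lcw(a_t,a_{t'})$ is $w(U[a_t..a_{t+d}))$ plus the weight of the longest common prefix of the names of $a_{t+d}$ and $a_{t'+d}$. The second term follows from their first letters and Lemma~\ref{lem:heads}(ii) or (iii).

The result is a list $A$ of the anchors in suffix order. The record of an anchor $a$ holds $a$, the preceding anchor $a^-$ in $U$ (or $0$), and $\iota(a)=1+w(U[1..a))$. Its value is the $\lcw$ with its predecessor in $A$.

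\paragraph{Time and I/O complexity}
The anchors within a piece depend only on that piece and the next two; the single remaining candidate $n-2\tau+1$ is checked directly. We count the triples of consecutive pieces by sorting. Table computations then find the number of anchors for each of the $q^5$ polynomials, choose the best one, and give a bit mask of anchors for each triple. Look-ups and a scan list the anchors. After computing prefix sums of the weights of the pieces, we obtain every key and weight used above with $O(1)$ look-ups per anchor. The volume of the vertical partitioning is
\begin{equation}\label{eq:vert}
O\Bigl(N+\frac n\tau\rho\Bigr)=O\Bigl(N+\frac nb\Bigr).
\end{equation}

\subsection{Horizontal Partitioning}

For a head $X$ that starts with a marked letter, let $L_X$ be the subsequence of $A$ formed by the anchors $a(i)$ with $X_i=X$. Each of its records but the first should have as its value the $\lcw$ with its predecessor in $L_X$. The lists $L_X$ have $N$ records in total, one for each marked position. By Lemma~\ref{lem:heads}, concatenating them in the order of their heads sorts the marked suffixes. We call a head \emph{near} if it has fewer than $4\tau$ letters, and \emph{far} otherwise.

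\paragraph{Near heads}
For an anchor $a$, let $Z_a=U[\max(a^-,a-2\tau)+1..a+2\tau)$. The near heads of the positions $i$ with $a(i)=a$ are exactly the suffixes of $Z_a$ of length at least $2\tau$.

Arrange the short strings in a tree rooted at the empty string, where the parent of a string is obtained by removing its first letter. Let $s(v)$ be the size of the subtree of $v$. Encode the children $u$ of $v$ by the Gilbert--Moore code with weights $s(u)$ and $Q=s(v)$. Let $\kappa(X)$ be the concatenation of the codewords on the path from the root to $X$. The map $\kappa$ is injective, and $\kappa(X)$ is a prefix of $\kappa(Z)$ whenever $X$ is a suffix of $Z$. The codeword lengths telescope, so
\[
|\kappa(X)|\le2|X|+\lg s(\text{root})=O(\lg N).
\]

By table look-ups, attach a key and a mask to each record of $A$. The key is $\kappa(Z_a)$, padded with zeros to a common length $Tb$, where $T=O(\rho)$. The mask has bit $|\kappa(X)|$ set for every suffix $X$ of $Z_a$ that has at least $2\tau$ letters and starts with a marked letter. Algorithm~\ref{alg} then produces the lists. As in a wavelet matrix \cite{CNO}, each round distributes the whole list at once.

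\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{The list $A$ with keys, masks and values}
\KwOut{The lists $L_X$ of all near heads}
\For{$t\leftarrow0$ \KwTo $T-1$}{
 \ForEach{record of $A$}{
  make a \emph{continuing} copy with the same value, whose digit consists of a flag and the key bits $tb+1,\dots,tb+b$\;
  for each set mask bit $l\in(tb,tb+b]$, append an \emph{output} copy of value $\infty$, whose digit is the string of key bits $tb+1,\dots,l$\;
 }
 distribute all copies by digit\;
 store the output copies, and let $A$ be the list of continuing copies\;
}
\caption{HorizontalPartitioning.NearHeads}\label{alg}
\end{algorithm}

There are fewer than $3K$ digits. The following invariant holds before round $t$. Records that agree on the first $tb$ key bits form a contiguous group, in suffix order, and each of them but the first holds its $\lcw$ with its predecessor.

To see that it is preserved, fix a group and a digit. The distribution is stable, so the copies from this group with this digit become contiguous and stay in suffix order. Suppose two consecutive ones come from the records at places $r<r'$. The second receives the minimum of the values at places $r+1,\dots,r'$, which is their $\lcw$. For continuing copies, this is the invariant. For output copies, the group and the digit together specify $\kappa(X)$ for one head $X$, so these copies form exactly $L_X$.

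Each round has $m$ continuing copies, and all rounds together have at most $N$ output copies. The volume is thus $O(N+m\rho)$. A scan records where each of the $N^{O(\gamma)}$ lists begins and ends.

\paragraph{Far heads}
There may be too many far heads to spend an I/O on each, so we generate their lists in bulk. A \emph{seed} is a long near head $X$ with $|X|\ge4\tau-\pi$, where $\pi$ is the smallest period of its label. Let $P$ denote its first $\pi$ letters. If $X_j$ is a seed and $a=a(j)$, put
\[
\mu(j)=\lfloor(j-a^--1)/\pi\rfloor.
\]

\begin{lemma}\label{lem:far}
The map $(j,e)\mapsto j-e\pi$ is a bijection from the pairs in which $X_j$ is a seed and $1\le e\le\mu(j)$ to the positions with far heads. The head of $j-e\pi$ is $P^eX_j$. It has the same anchor, label and sign as $X_j$.
\end{lemma}

\begin{proof}
Let $X_i$ be far, with anchor $a$, and let $\pi$ be the smallest period of its label. There is a unique $e\ge1$ such that $j=i+e\pi$ satisfies $2\tau-\pi\le a-j<2\tau$. Since $U[i..a+2\tau-1)$ has period $\pi$, the long head $X_j$ has the same label and sign as $X_i$. Hence it is a seed, and $X_i=P^eX_j$. From $i>a^-$ we get $e\le\mu(j)$.

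Conversely, let $X_j$ be a seed and $1\le e\le\mu(j)$. Then $i=j-e\pi>a^-$, so $a(i)=a$ and $X_i$ is far. The periodic fragment $U[i..a+2\tau-1)$ contains the label of $X_j$, so it has period $\pi$ by the overlap rule. Thus $X_i$ and $X_j$ have the same label, and the first paragraph recovers $(j,e)$ from $i$.\qed
\end{proof}

In particular, $j-e\pi$ is marked exactly when $j$ is. So $L_{P^eX}$ is obtained from $L_X$ by deleting the records with $\mu<e$.

Gather the lists $L_X$ of the seeds, in the order of their heads, into a list $R$. Here and below, a gather tags the records of $L_X$ with the $O(1)$ words of tabulated data on $X$ that we need. From the tag, each record computes $j=a+2\tau-|X|$ and $\mu(j)$. Let $R_t$ be the sublist of $R$ with $\mu\ge2^t$. We obtain $R_0$ from $R$, and $R_t$ from $R_{t-1}$, by deletion. By Lemma~\ref{lem:far},
\begin{equation}\label{eq:double}
\sum_t2^t|R_t|\le2\sum_{j\text{ in }R}\mu(j)\le2N.
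\end{equation}

A \emph{class} is a pair of a label and a sign. Each class occupies an interval of $R_t$, found by a scan. Form an item by repeating this interval $2^t$ times. The repetitions stand for $e=2^t,\dots,2^{t+1}-1$, in increasing order for sign $-$ and in decreasing order for sign $+$.

Now perform one gather that goes through the labels in lexicographic order. A label that is itself a head $X$ contributes $L_X$. Any other label contributes, in this order:
\begin{enumerate}
\item the lists of its near heads of sign $-$, in the order of the heads;
\item the items of its class of sign $-$, by increasing $t$;
\item the items of its class of sign $+$, by decreasing $t$;
\item the lists of its near heads of sign $+$, in the order of the heads.
\end{enumerate}
Records of near heads get $e=0$. From the other records, delete those with $e>\mu$.

Within a class, $|P^eX|$ lies in $[4\tau+(e-1)\pi,\,4\tau+e\pi)$. For fixed $e$, the heads $P^eX$ are ordered like the seeds $X$. By Lemma~\ref{lem:heads}(iii), the result is therefore the concatenation of all lists, near and far, in the order of their heads. The deletions keep the values within each list correct.

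\paragraph{The arrays $SA$ and $LCP$}
Consider a record with anchor $a$ and head $P^eX$. Let $d$ be the weight of this head without its last $2\tau$ letters. Both $d$ and $\omega(P^eX)$ are obtained by adding $e\,w(P)$ to a tabulated number. The entry of $SA$ is $\iota(a)-d$.

To find the entry of $LCP$, compare the record with its predecessor, using Lemma~\ref{lem:heads}. If they have the same $X$ and $e$, the $\lcw$ of their suffixes is $d$ plus the value of the record. If they have different heads but the same label, it is the smaller of their two numbers $\omega$. In both cases Lemma~\ref{lem:enc} converts it to the LCP value. The label changes at only $N^{O(\gamma)}$ places. We extract these places, obtain their LCP values from the two labels by Lemmas~\ref{lem:heads}(ii) and~\ref{lem:enc}, and merge them back.

\paragraph{Time and I/O complexity}
The two gathers have at most $\sqrt N$ items each, which are put in order by table computations. Their volume is $O(N)$ by \eqref{eq:double} and $B\le\sqrt N$. The same bound covers the deletions and scans. Together with Algorithm~\ref{alg}, the horizontal partitioning has volume
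\begin{equation}\label{eq:hor}
O(N+m\rho)=O\Bigl(N+\frac nb\Bigr).
\end{equation}

\subsection{Building the Tree}

The suffix tree can be derived from $SA$ and $LCP$ through nearest smaller values; see \cite{BSV,SB}. We must do this without sorting $N$ records. The next lemma adapts the pairing of chunks from \cite{BSV}.

\begin{lemma}\label{lem:ansv}
Consider an array of $O(N)$ records with distinct keys, and an associative constant-time operation on records. With volume $N$, every position can obtain the nearest record to its left with a smaller key, if there is one, and the sum of the records strictly between the two. The same holds to the right.
\end{lemma}

\begin{proof}
Cut the array into $p$ equal chunks. Each processor solves the problem within its chunk using a stack, where an entry also keeps the sum of the records between itself and the entry below. With two buffers, the stack costs $O(1/B)$ amortised I/Os per operation. The unanswered keys are the prefix minima of the chunks.

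A prefix minimum $x$ of chunk $J$ has its answer in an earlier chunk $I$ exactly when $\min I<x$ and all keys in the chunks between $I$ and $J$ exceed $x$. In that case all those keys exceed both $\min I$ and $\min J$. So one of $I,J$ is the nearest chunk with a smaller minimum on one side of the other. There are at most $2p$ such pairs. Searches in a binary tree over the chunks find them in $O(1+\lg p)$ steps, together with the minimum and the sum of the chunks in between.

Each processor handles at most two pairs. The prefix minima of $J$ decrease, so their answers move to the left. It therefore suffices to read $J$ forwards and $I$ backwards, keeping running sums. The answers from one pair form an interval of the list of prefix minima of $J$. We sort the at most $2p$ interval descriptors, gather the intervals, and merge them with the answers found within the chunks.\qed
\end{proof}

Set $LCP[1]=LCP[N+1]=-1$. A node whose leaves have ranks $x,\dots,y-1$ has \emph{boundaries} $x$ and $y$. If $y=x+1$, it is stored in cell $x$ of an array of leaves. Otherwise it is stored in a second array, at the position of the leftmost minimum of $LCP$ in the open interval $(x,y)$.

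For $2\le r\le N$, let $v_r$ be the lowest common ancestor of leaves $r-1$ and $r$. Its string depth is $LCP[r]$. Its boundaries are the nearest positions on either side of $r$ with strictly smaller LCP values. Let $x'<r<y'$ be the nearest positions with LCP values at most $LCP[r]$. The children of $v_r$ just before and just after $r$ have boundaries $x',r$ and $r,y'$. We apply Lemma~\ref{lem:ansv} with the leftmost minimum as the operation, breaking ties between keys by position in either direction. This gives every $r$ the addresses of $v_r$ and of these two children.

With a second application, each internal node fetches these addresses and the LCP values from its boundaries $x$ and $y$. The leaves do so by a scan. The parent of a non-root node is $v_x$ if $LCP[x]>LCP[y]$, and then the node has no next sibling. Otherwise its parent is $v_y$, and its next sibling is the child of $v_y$ just after $y$. The first child of an internal node stored at $r$ is its child just before $r$. Leaf $r$ has string depth $N-SA[r]+1$. Finally, a non-root node of string depth $d$, stored at index $r$ of either array, has the edge label
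\[
S\bigl[SA[r]+\max(LCP[x],LCP[y])\,..\,SA[r]+d\bigr).
\]
The whole step has volume $O(N)$.

\begin{proof}[of Theorem~\ref{thm:main}]
By \eqref{eq:vert}, \eqref{eq:hor} and the step above, everything after the encoding has volume $O(N+n/b)$, where $b=\Theta(\lg\frac MB)$. Part (a) follows from \eqref{eq:n} and \eqref{eq:enc}. In part (b), the encoding has volume $N$ and $n=O(N\lg\sigma)$, so the total volume is $O(N\lceil\log_{M/B}\sigma\rceil)$.\qed
\end{proof}

\section{A Lower Bound for Random Text}\label{sec:lb}

Our algorithm creates the record of a suffix only a constant number of passes before the end. We now show that this is essential, even for the random texts studied in \cite{JB}.

Suppose that an array holds $N$ indivisible one-word items, one for each text position. They may be moved and copied, and they must end up in an array in suffix order. A binary text determines one of at most $2^N$ permutations, so the counting argument of Aggarwal and Vitter \cite{AV} gives nothing beyond the cost of a scan. We instead apply it to $\Theta(\lg N)$ subsets of the items at once. We use the fact that well-spaced suffixes of a random text are in nearly uniform random order, which Sinha and Weinstein \cite{SW} also exploit.

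\begin{theorem}\label{thm:lb}
Let $\lg^2N\le B\le\sqrt N$ and $M\ge2B$. Let $S[1..N-1]$ be uniformly random over at least two characters. With probability $1-O(1/N)$, every program that brings the items into suffix order takes $\Omega(\frac N{pB}\log_{M/B}N)$ parallel I/Os, even if the program depends on $S$.
\end{theorem}

\begin{proof}
Let $\lambda=\lceil3\lg N\rceil$ and $\nu=\lfloor(N-1)/\lambda\rfloor-1$. For $1\le s\le\lambda$, let $G_s$ consist of the positions $s+j\lambda$ with $0\le j<\nu$. The substrings of length $\lambda$ at the positions of $G_s$ are independent and uniform. With probability at least $1-\lambda\nu^22^{-\lambda}\ge1-1/N$, they are distinct within every $G_s$. By symmetry, the probability that they are distinct and give a particular suffix order on $G_s$ is at most $1/\nu!$. Fix, for each $s$, a method of decoding bit strings into orders of $G_s$. With probability at least $1-1/N-\lambda2^{1-\nu}$, no $G_s$ has a suffix order with a description shorter than $\lg\nu!-\nu$ bits.

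Consider a program that makes $T$ block transfers in total, listed one after another. We may assume $T\le N^2$, and number the processors and blocks in use with $O(\lg N)$ bits. For each item, follow only the chain of copies that ends in the output. At every moment, the item is then in exactly one block or one cache.

Describe the order of $G_s$ as follows. For each transfer, write down the processor, the block, the direction, and the number $y_s$ of items of $G_s$ that it moves. This takes $O(\lg N)$ bits. Then specify these items among the $z_s$ items of $G_s$ currently at the source of the transfer, using $\lceil\lg\binom{z_s}{y_s}\rceil$ bits. At the end, write down the offset of each item of $G_s$ in its output block. A decoder that knows neither $S$ nor the program can follow the items and recover their order.

In one transfer, $\sum_sy_s\le B$ and $\sum_sz_s\le M$. Therefore
\[
\prod_s\binom{z_s}{y_s}\le\binom{\sum_sz_s}{\sum_sy_s}\le\Bigl(\frac{3M}B\Bigr)^B.
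\]
Adding the lengths of the $\lambda$ descriptions gives
\[
T\Bigl(O(\lg^2N)+B\lg\frac{3M}B\Bigr)+N\lceil\lg B\rceil\ \ge\ \lambda(\lg\nu!-\nu)=(1-o(1))N\lg N.
\]
Since $\lg^2N\le B\le\sqrt N$, we get $T=\Omega(\frac NB\log_{M/B}N)$. A parallel I/O makes at most $p$ transfers.\qed
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

Under Assumption~\ref{as}, the suffix tree of any text can be built in $O\bigl(\frac N{pB}(1+\frac h{\lg(M/B)})\bigr)$ parallel I/Os. Long repeats, which make ERA quadratic, add nothing to this bound. For $h=O(\lg\frac MB)$ the I/O bound is optimal, because the output has $\Theta(N)$ words. For $\sigma=(M/B)^{O(1)}$, Theorem~\ref{thm:main}(b) is optimal in time as well. On random binary text with $B\ge\lg^2N$, Theorems~\ref{thm:main} and~\ref{thm:lb} separate building the tree from permuting data into suffix order by a factor $\Omega(\log_{M/B}N)$.

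The condition $pM\lg^cN\le N$ can be dropped when $pB\le N^{1-\varepsilon}$ for a constant $\varepsilon>0$. It suffices to use only $\min(M,BN^{\varepsilon/2})$ words of each cache. Since $h\le\lg\sigma=O(\lg N)$, the bounds change by a constant factor.

Two questions remain. First, we have no matching lower bound when $h$ is much larger than $\lg\frac MB$. Theorem~\ref{thm:lb} does not apply to algorithms that compute positions, as ours does. Second, our constants are large because $\gamma$ is small, and we have not implemented the algorithm. The request in \cite{JB} for a parallel algorithm that is also fast in practice is therefore not answered here.

\begin{thebibliography}{99}

\bibitem{AV} Aggarwal, A., Vitter, J.S.: The input/output complexity of sorting and related problems. Commun. ACM 31(9) (1988)

\bibitem{PEM} Arge, L., Goodrich, M.T., Nelson, M., Sitchinava, N.: Fundamental parallel algorithms for private-cache chip multiprocessors. In: SPAA (2008)

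\bibitem{AKL} Arge, L., Knudsen, M., Larsen, K.: A general lower bound on the I/O-complexity of comparison-based algorithms. In: WADS (1993)

\bibitem{BF} Bender, M.A., Farach-Colton, M.: The LCA problem revisited. In: LATIN (2000)

\bibitem{BSV} Berkman, O., Schieber, B., Vishkin, U.: Optimal doubly logarithmic parallel algorithms based on finding all nearest smaller values. J. Algorithms 14(3) (1993)

\bibitem{eSAIS} Bingmann, T., Fischer, J., Osipov, V.: Inducing suffix and LCP arrays in external memory. In: ALENEX (2013)

\bibitem{MPC} Charalampopoulos, P., Gorbachev, E., Kociumaka, T., Pissis, S.P.: Stringology in MPC: Suffix array and applications in $O(1)$ rounds. arXiv:2612.36423 (2026)

\bibitem{CNO} Claude, F., Navarro, G., Ord\'o\~nez, A.: The wavelet matrix: An efficient wavelet tree for large alphabets. Inf. Syst. 47 (2015)

\bibitem{FFM} Farach-Colton, M., Ferragina, P., Muthukrishnan, S.: On the sorting-complexity of suffix tree construction. J. ACM 47(6) (2000)

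\bibitem{FW} Fine, N.J., Wilf, H.S.: Uniqueness theorems for periodic functions. Proc. Amer. Math. Soc. 16 (1965)

\bibitem{GM} Gilbert, E.N., Moore, E.F.: Variable-length binary encodings. Bell Syst. Tech. J. 38(4) (1959)

\bibitem{Indyk} Indyk, P.: A small approximately min-wise independent family of hash functions. J. Algorithms 38(1) (2001)

\bibitem{JB} Jekovec, M., Brodnik, A.: ERA revisited: Theoretical and experimental evaluation. arXiv:1609.09654 (2016)

\bibitem{KS} K\"arkk\"ainen, J., Sanders, P.: Simple linear work suffix array construction. In: ICALP (2003)

\bibitem{KK19} Kempa, D., Kociumaka, T.: String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure. In: STOC (2019)

\bibitem{KK23} Kempa, D., Kociumaka, T.: Breaking the $O(n)$-barrier in the construction of compressed suffix arrays and suffix trees. In: SODA (2023)

\bibitem{KK26} Kempa, D., Kociumaka, T.: Constant-time inverse suffix array queries in compact space and sublinear-time construction of suffix array indexes. arXiv:2608.19123 (2026)

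\bibitem{MM} Manber, U., Myers, G.: Suffix arrays: A new method for on-line string searches. In: SODA (1990)

\bibitem{ERA} Mansour, E., Allam, A., Skiadopoulos, S., Kalnis, P.: ERA: Efficient serial and parallel suffix tree construction for very long strings. Proc. VLDB Endow. 5(1) (2011)

\bibitem{MNN} Munro, J.I., Navarro, G., Nekrich, Y.: Text indexing and searching in sublinear time. arXiv:1712.07431 (2017)

\bibitem{MS} Munro, J.I., Spira, P.M.: Sorting and searching in multisets. SIAM J. Comput. 5(1) (1976)

\bibitem{SB} Shun, J., Blelloch, G.E.: A simple parallel Cartesian tree algorithm and its application to parallel suffix tree construction. ACM Trans. Parallel Comput. 1(1) (2014)

\bibitem{SW} Sinha, S., Weinstein, O.: Local decodability of the Burrows--Wheeler transform. arXiv:1808.03978 (2018)

\bibitem{Weiner} Weiner, P.: Linear pattern matching algorithms. In: SWAT (1973)

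\end{thebibliography}

\end{document}
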